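# A Short Proof of Almost Sure Stability for Event-Triggered Control under Packet Losses and Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stability theorem of Cetinkaya, Ishii, and Hayakawa is revisited. It concerns event-triggered control of a discrete-time linear plant over a lossy channel. The theorem gives almost sure asymptotic stability when the probabilities that the failure ratio exceeds a given level are summable, and a quadratic Lyapunov-like function contracts on average at that level. We give a short proof under the same hypotheses. Specifically, we count the times at which the level is exceeded and show that this count bounds the whole trajectory. Convergence and stability then follow from its mean, with an explicit stability radius. A scalar example shows that the exponential form of this radius cannot be avoided in general.

## I. Introduction

A feedback loop closed over a network can lose packets by accident or through an attack, and the two causes are usually modeled differently. For instance, in [1], random dropouts are described by a rate and a probabilistic bound on their bursts. In [2], the total duration of attacks is bounded deterministically, which leads to an exponentially decaying bound on the state.

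Cetinkaya, Ishii, and Hayakawa [3] covered both causes with one assumption: the probability that more than $\rho k$ of the first $k$ transmissions fail is summable in $k$. Their main result [3, Theorem 3.2] gives conditions under which an event-triggered controller then achieves almost sure asymptotic stability.

Their proof first bounds the long-run failure ratio, and then shows through logarithms that a random product tends to zero. This convergence is converted into a tail estimate beyond a cutoff index. Finally, the trajectory is estimated separately before and after the cutoff, with a different radius for each part. The journal version [4] also proceeds through the asymptotic growth rate. The cutoff argument reappears for switched systems in [5, Theorem 2.4], and [6] relies on the method of [4]. We know of no shorter published proof.

In this paper we replace these steps with a counting argument. Let $Z$ be the number of indices $k$ for which more than $\rho k$ of the first $k$ transmissions fail. Failures occur one at a time, so their number can never exceed $\rho k+Z$. Every sample path therefore obeys a budget like that of [2], and one exponential bound holds from time zero. The assumption of [3] says precisely that $Z$ has finite mean, and this is the only probabilistic fact we need.

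The estimate between consecutive transmissions is due to [3], and we reprove it. Taking the mean of a count of events is a classical proof of the first Borel–Cantelli lemma, and such counts are used in [7] to quantify almost sure convergence. Passing from an affine budget to an exponential bound is familiar from [2] and from average dwell time theory [8]. Our contribution is to use the count itself as the constant in the budget.

Section II recalls the control system and the loss model. The theorem is proved in Section III, and Section IV examines the resulting radius in an example. Section V concludes. The Appendix checks the assumption for the channel models of [3] and is not needed for the theorem.

Throughout, $\mathbb N=\{1,2,\ldots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. We write $\|\cdot\|$ for the Euclidean norm, and $\mathbb P$ and $\mathbb E$ for probability and expectation. Matrix inequalities refer to the semidefinite order.

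## II. Event-Triggered Control over a Lossy Network

This section recalls the setting of [3], first the closed loop and then the network.

### A. Plant and Triggering Rule

The plant is

$$
x(t+1)=Ax(t)+Bu(t),\qquad x(0)=x_0,\qquad t\in\mathbb N_0, \tag{1}
$$

with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The controller is specified by a gain $K\in\mathbb R^{m\times n}$, a positive-definite matrix $P\in\mathbb R^{n\times n}$, and parameters $\beta\in(0,1)$ and $\theta\in\mathbb N$. Let $V(x)\triangleq x^{\mathrm T}Px$. Packet exchanges are attempted at $\tau_0=0$ and at the integer times

$$
\tau_{i+1}\triangleq\min\bigl\{t>\tau_i:\ t\ge\tau_i+\theta\ \text{ or }\ V(Ax(t)+Bu(\tau_i))>\beta V(x(\tau_i))\bigr\},\qquad i\in\mathbb N_0. \tag{2}
$$

In particular, $1\le\tau_{i+1}-\tau_i\le\theta$. We set $l(i)=1$ if the attempt at $\tau_i$ fails and $l(i)=0$ if it succeeds. The plant receives the input

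$$
u(t)\triangleq(1-l(i))Kx(\tau_i),\qquad \tau_i\le t<\tau_{i+1}. \tag{3}
$$

### B. Characterization of Packet Losses

Let $L(k)\triangleq\sum_{i=0}^{k-1}l(i)$ count the failures among the first $k$ attempts, with $L(0)=0$.

**Assumption 2.1.** For some $\rho\in[0,1]$ and some nonnegative numbers $\gamma_k$,

$$
\mathbb P[L(k)>\rho k]\le\gamma_k\quad(k\in\mathbb N),\qquad \Gamma\triangleq\sum_{k\in\mathbb N}\gamma_k<\infty. \tag{4}
$$

No independence or Markov property is required of $l(\cdot)$. Proposition A.1 in the Appendix gives admissible values of $\rho$ when random losses and jamming act together.

## III. Almost-Sure Asymptotic Stability of the Closed Loop

We use the same stability notion as [3].

**Definition 3.1.** The zero solution is *almost surely stable* if every pair $\epsilon,\bar p>0$ admits a radius $\delta>0$ such that

$$
\mathbb P\Bigl[\sup_{t\in\mathbb N_0}\|x(t)\|>\epsilon\Bigr]<\bar p\qquad\text{whenever }\|x_0\|<\delta. \tag{5}
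$$

It is *asymptotically stable almost surely* if, in addition, $x(t)\to0$ with probability one for every $x_0$.

**Theorem 3.2** ([3, Theorem 3.2]). *Let $l(\cdot)$ satisfy Assumption 2.1 with $\rho\in[0,1]$. Suppose that $K$, $P>0$, $\beta\in(0,1)$, and $\varphi\in[1,\infty)$ satisfy*

$$
(A+BK)^{\mathrm T}P(A+BK)\le\beta P, \tag{6}
$$

$$
A^{\mathrm T}PA\le\varphi P, \tag{7}
$$

$$
(1-\rho)\ln\beta+\rho\ln\varphi<0. \tag{8}
$$

*Then, for every $\theta\in\mathbb N$, the zero solution of (1)–(3) is asymptotically stable almost surely.*

*Proof.* Put $\mu\triangleq\varphi/\beta>1$ and $\lambda\triangleq\beta\mu^{\rho}$, so that (8) reads $\lambda<1$. Call $k\in\mathbb N_0$ *bad* if $L(k)>\rho k$, and let $Z$ be the number of bad indices. The index $0$ is never bad, and (4) gives

$$
\mathbb E[Z]=\sum_{k\in\mathbb N}\mathbb P[L(k)>\rho k]\le\Gamma. \tag{9}
$$

First, given $k$, let $j\le k$ be the last index that is not bad. The indices $j+1,\ldots,k$ are all bad, so $k-j\le Z$ and

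$$
L(k)\le L(j)+(k-j)\le\rho k+Z. \tag{10}
$$

Next, we have

$$
V(x(t))\le\beta\mu^{l(i)}V(x(\tau_i)),\qquad \tau_i<t\le\tau_{i+1}. \tag{11}
$$

For $t=\tau_i+1$, this follows from (6) if $l(i)=0$ and from (7) if $l(i)=1$. For larger $t$, rule (2) did not trigger at time $t-1$, so $V(x(t))=V(Ax(t-1)+Bu(\tau_i))\le\beta V(x(\tau_i))$.

Now let $t\ge1$, and choose $k$ with $\tau_{k-1}<t\le\tau_k$. Iterating (11) and then using (10), we obtain

$$
V(x(t))\le\beta^k\mu^{L(k)}V(x_0)\le\mu^{Z}\lambda^{k}V(x_0).
$$

Let $\nu$ be the ratio of the largest to the smallest eigenvalue of $P$. Since $t\le\tau_k\le k\theta$, it follows that

$$
\|x(t)\|^2\le\nu\,\mu^{Z}\lambda^{t/\theta}\,\|x_0\|^2, \tag{12}
$$

which also holds trivially at $t=0$.

By (9), $Z$ is finite almost surely, so (12) gives $x(t)\to0$ almost surely. Moreover, $\mathbb P[Z>\Gamma/\bar p]<\bar p$, since otherwise $\mathbb E[Z]>\Gamma$. When $Z\le\Gamma/\bar p$, (12) gives $\sup_t\|x(t)\|\le\epsilon$ provided that

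$$
\|x_0\|<\delta\triangleq\epsilon\,\nu^{-1/2}\mu^{-\Gamma/(2\bar p)}. \tag{13}
$$

This proves (5). $\square$

The simplification comes from (10). A bound on $\limsup_k L(k)/k$ says nothing about any finite initial segment, and [3] treats that segment separately. In contrast, (10) holds for every $k$. No limit of logarithms, cutoff index, or second radius is needed, and both parts of Definition 3.1 are read off from (12).

**Remark 3.3.** The radius (13) depends on the loss process only through $\Gamma$. This matters when the attacker observes the state, as allowed in [4] and [6], because the law of $l(\cdot)$ may then vary with $x_0$. For a fixed controller satisfying (6)–(8), the same radius serves all strategies and initial states for which (4) holds with a common $\rho$ and $\Gamma$.

**Remark 3.4.** In (13), the number $\Gamma/\bar p$ may be replaced by any $N\in\mathbb N$ with $\mathbb P[Z>N]<\bar p$. If $Z>N$, then some index larger than $N$ is bad, so it suffices that $\sum_{k>N}\gamma_k<\bar p$. For geometrically decaying $\gamma_k$, this gives a radius that shrinks only like a power of $\bar p$ as $\bar p\to0$.

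## IV. Numerical Example

We show that a radius based on $\Gamma$ alone may have to be exponentially small in $\Gamma/\bar p$. Take the scalar system with

$$
A=2,\quad B=P=1,\quad K=-\tfrac32,\quad \beta=\tfrac14,\quad \varphi=4,\quad \rho=\tfrac13,\quad \theta=1.
$$

Conditions (6)–(8) hold. Here $\mu=16$ and $\nu=1$, so (13) gives $\delta=\epsilon\,2^{-2\Gamma/\bar p}$.

Fix $s\in\mathbb N$ and $\bar p\in(0,1)$. With probability $\bar p$, an attacker blocks exactly the first $s$ attempts, and otherwise no packet is lost. Under the attack, $L(k)=\min\{k,s\}$ and the bad indices are $1,\ldots,3s-1$. Hence (4) holds with $\Gamma=(3s-1)\bar p$.

With probability $\bar p$ we have $x(s)=2^sx_0$. Every radius for which (5) holds must therefore satisfy

$$
\delta\le\epsilon\,2^{-s}<\epsilon\,2^{-\Gamma/(3\bar p)}.
$$

For this family of attacks, the exponent in (13) is thus within a factor of six of the best possible.

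## V. Conclusion

We reproved the stability theorem of [3] under its original hypotheses by counting the indices at which the failure ratio exceeds $\rho$. This count bounds the excess number of failures at all times, and hence the overshoot of the state. Its finite mean yields both almost sure convergence and an explicit stability radius.

## Appendix

For completeness, we verify Assumption 2.1 for the channels of [3]. As in that paper, we use a Chernoff bound, and (14) below is essentially [3, Lemma A.2]. Applying the bound directly to $L(k)$, without optimizing its parameter, shortens the calculation.

**Proposition A.1.** *Let $l(i)=\max\{l_{\mathrm R}(i),l_{\mathrm J}(i)\}$, where:*

- *$l_{\mathrm R}$ is a binary, possibly time-inhomogeneous Markov chain whose transition probabilities into state $1$ are at most $p_1\in(0,1)$;*
- *$l_{\mathrm J}$ is a binary process with $\sum_{i<k}l_{\mathrm J}(i)\le\kappa+k/\tau$ almost surely for all $k\in\mathbb N$, where $\kappa\ge0$ and $\tau>1$.*

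*Set $a=1-1/\tau$ if the two processes are independent, and $a=1$ otherwise. If $1/\tau+ap_1<\rho\le1$, then Assumption 2.1 holds with geometrically decaying $\gamma_k$.*

*Proof.* Let $z>1$ and $w\triangleq1+p_1(z-1)\in(1,z)$. For $i\ge1$, the conditional mean of $z^{l_{\mathrm R}(i)}$ given $l_{\mathrm R}(0),\ldots,l_{\mathrm R}(i-1)$ is at most $w$. For a fixed finite set $S\subset\mathbb N_0$, successive conditioning from the largest index downward gives

$$
\mathbb E\bigl[z^{\sum_{i\in S}l_{\mathrm R}(i)}\bigr]\le z\,w^{|S|}, \tag{14}
$$

where the factor $z$ covers the index $0$. We claim that

$$
\mathbb E\bigl[z^{L(k)}\bigr]\le z^{1+\kappa}\bigl(z^{1/\tau}w^{a}\bigr)^k. \tag{15}
$$

For $a=1$, this follows from (14) and $L(k)\le\kappa+k/\tau+\sum_{i<k}l_{\mathrm R}(i)$.

In the independent case, condition on $l_{\mathrm J}$. Let $J$ be the number of jammed indices below $k$, and apply (14) to the other $k-J$ indices. This yields

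$$
\mathbb E\bigl[z^{L(k)}\mid l_{\mathrm J}\bigr]\le z^{1+J}w^{k-J}=z\,w^k(z/w)^J.
$$

Since $J\le\kappa+k/\tau$ and $1<z/w<z$, we again obtain (15).

Markov's inequality and (15) now give

$$
\mathbb P[L(k)>\rho k]\le z^{1+\kappa}g(z)^k,\qquad g(z)\triangleq z^{1/\tau-\rho}\bigl(1+p_1(z-1)\bigr)^a.
$$

Since $g(1)=1$ and $g'(1)=1/\tau+ap_1-\rho<0$, some $z>1$ has $g(z)<1$. For this $z$, take $\gamma_k=z^{1+\kappa}g(z)^k$. $\square$

The case $a=1$ gives [3, Proposition 2.4]. The independent case contains [3, Proposition 2.3], which requires $\rho>p_1+p_0/\tau$, where $p_0$ bounds the transition probabilities into state $0$. Indeed, $p_0\ge1-p_1$, so $1/\tau+(1-1/\tau)p_1\le p_1+p_0/\tau$.
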